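# THE SMALLEST GRIDS FOR MOMENT MATCHING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper determines how many points a product grid needs on each axis in order to support a distribution with given means and a given positive definite covariance matrix. The question comes from the maximum entropy method of Milman, Jiang, Jelliffe and Wang [1]. There a pharmacokinetic population model with $q$ parameters is replaced by a density on a grid with $g$ values per parameter, so that there are $g^q$ unknowns. The moment constraints need not be feasible on the chosen grid. The authors of [1] relax them, and also refer to a construction of a feasible grid when only means and variances are prescribed. We ask what such a construction must cost when all covariances are prescribed.

In Section 2 the question is answered exactly, for grid values that may be placed anywhere on the real line and may depend on the data. Axes with $g_1,\dots,g_q$ points suffice for every positive definite covariance matrix if and only if, for each $k\ge1$,

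*any $k$ of the numbers $g_i$ add up to more than $k(k+1)/2$.*

In the worst case, therefore, exactly $\lceil q/2\rceil+1$ points per axis are needed, and the smallest adequate grid has exactly $2\cdot q!$ points. The construction is explicit. It yields a strictly positive density, so the dual entropy problem has a finite solution. The lower bound persists when the covariance is to be matched only within a fixed factor in the positive semidefinite order.

The classical measure of size is the number of atoms, and $q+1$ atoms are necessary and sufficient [2]; see [3, 4] for recent work on small scenario sets. This gives $q+1$ points per axis. It gives no useful lower bound, since two points per axis already provide $2^q$ atoms. For prescribed values, the attainable covariances are described by Navascués, Pérez-García and Villanueva [5] and by Emery and Lantuéjoul [6]. The closest earlier result is also in [5]: for sums of independent $q$-tuples, the coordinates of each tuple sharing one freely chosen set of values, $q+1$ values are needed to obtain all covariances. We know of no earlier sharp result for a single grid whose axes are chosen separately.

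In Section 3 we ask how nearly singular the difficult matrices are. Suppose the least eigenvalue of the correlation matrix is at least $q^{-\alpha}$, with $\alpha$ fixed. As $q\to\infty$, the number of points needed per axis is of order $q^{\alpha/2}$ if $0<\alpha<2$, and of order $q$ if $\alpha>2$. The constant $1/2$ is recovered as $\alpha\to\infty$. The upper bound for $\alpha<2$ uses random rounding, as does Tropp [7], who represents a matrix of condition number $\kappa$ by integer vectors with entries $O(\sqrt{q\kappa})$.

Section 4 treats other moment data. Third moments cost at most two more points per axis when $q\ge3$, but fourth moments raise the requirement to about $q^4/24$. If the grid must lie within prescribed ranges, second moments already require about $q^2/2$. Section 5 contains examples.

**2. Grid Selection Problem.** A *grid of shape* $(g_1,\dots,g_q)$ is a set
$$\Gamma=X_1\times\cdots\times X_q,\qquad X_i\subset R,\quad |X_i|=g_i .$$
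We say that $\Gamma$ *carries* a matrix $C$ if $C$ is the covariance matrix of a random vector with values in $\Gamma$. Translating and rescaling the axes preserves the shape, so means and variances can always be adjusted afterwards. We write $A\preceq B$ if $B-A$ is positive semidefinite. The condition to be studied is
$$\sum_{i\in S}g_i\ \ge\ \frac{|S|(|S|+1)}2+1\quad\text{for every nonempty } S\subset\{1,\dots,q\}. \tag{2.1}$$

**Theorem 2.1.** (i) If (2.1) holds, then every mean vector and positive definite covariance matrix are matched by a strictly positive density on some grid of shape $(g_1,\dots,g_q)$.

(ii) For every $q$ and every $\kappa\ge1$ there is a positive definite $C$ such that any grid carrying a matrix $C'$ with $C\preceq C'\preceq\kappa C$ satisfies (2.1).

Strict positivity matters for the algorithms of [1]. Since $-x\log x$ has infinite slope at $0$, one strictly positive feasible density forces the maximum entropy density to be strictly positive, and then Lagrange multipliers exist. Feasibility alone does not ensure this, as mean $0$ and variance $1$ on $\{-1,0,1\}$ show.

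We begin with (i). The grid will be built from $q$ vectors, and the first lemma decides on which axes each vector may introduce a new value.

**Lemma 2.2.** If (2.1) holds and $q\ge2$, there are subsets $T_0,\dots,T_{q-1}$ of $\{1,\dots,q\}$ such that each $i$ lies in at most $g_i-1$ of them, $|T_0|=1$, and
$$|T_k|=k,\qquad T_0\cup\dots\cup T_{k-1}\not\subset T_k\qquad(1\le k\le q-1). \tag{2.2}$$

Proof. By (2.1), $g_i\ge2$. We first find $T_1,\dots,T_{q-2}$ of the required sizes, using each $i$ at most $g_i-2$ times, by the flow argument of Gale [8]. Join a source to node $k$ with capacity $k$, each node $k$ to each axis $i$ with capacity $1$, and axis $i$ to a sink with capacity $g_i-2$. A cut that leaves a set $S$ of $s$ axes on the source side has capacity at least
$$\sum_{i\in S}(g_i-2)+\sum_{k=1}^{q-2}\min(k,q-s).$$
This is at least $\sum_{k=1}^{q-2}k$. For $s=0$ that is clear. For $s\ge1$ it says $\sum_S(g_i-2)\ge(s-1)(s-2)/2$, which is (2.1). An integral maximum flow gives the sets.

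Let $r$ be the largest $k\in\{1,\dots,q-2\}$ with $T_1\cup\dots\cup T_{k-1}\subset T_k$, and choose $j\notin T_r$. (If $q=2$, take any $j$.) Put $T_0=\{j\}$ and let $T_{q-1}$ be its complement. This uses each $i$ once more. The second condition in (2.2) holds for $k\le r$ and for $k=q-1$ because $j\notin T_k$. It holds for the other $k$ by the choice of $r$. ///

**Proposition 2.3.** If (2.1) holds, every positive definite matrix $A$ can be written as
$$A=\sum_{k=0}^{q-1}w_kd_kd_k^T,\qquad w_k>0, \tag{2.3}$$
where the $i$th coordinates of the vectors $d_k$ take at most $g_i-1$ distinct nonzero values.

Proof. The case $q=1$ is trivial. Otherwise take the sets of Lemma 2.2, with $T_0=\{j\}$. Start with $d_0=e_j$, $X_j=\{0,1\}$, and $X_i=\{0\}$ for $i\ne j$. Throughout, $X_i$ will contain a nonzero number once $i$ has appeared in one of the sets.

At step $k\ge1$, use (2.2) to choose $h\notin T_k$ such that $X_h$ already contains some $a\ne0$. The vectors supported on $T_k\cup\{h\}$ form a space of dimension $k+1$. It contains a vector $d_k\neq0$ orthogonal to $d_0,\dots,d_{k-1}$ in the inner product $x^TA^{-1}y$. Scale $d_k$ so that its $h$th coordinate is $0$ or $a$. For each $i\in T_k$, adjoin the $i$th coordinate of $d_k$ to $X_i$, or adjoin $1$ if that coordinate is zero.

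At the end all $d_k$ lie in $X_1\times\dots\times X_q$, and $|X_i|\le g_i$. They form an orthogonal basis, which gives (2.3) with $w_k=1/(d_k^TA^{-1}d_k)$. ///

Formula (2.3) gives uncentered second moments. Centering by adding the points $-d_k$ could nearly double each axis. We shall center without adding any values, with the help of the following observation.

**Lemma 2.4.** Let $C$ be a correlation matrix. Suppose $Y$ takes values in a grid $\Gamma$, with $\operatorname{Cov}(Y_i,Y_j)=C_{ij}$ for $i\ne j$ and $0<\operatorname{Var}Y_i\le1$. Then some density on $\Gamma$ has correlation matrix $C$ and is positive wherever the density of $Y$ is.

Proof. Let $s_i$ be the standard deviation of $Y_i$. Independently for each $i$, keep $Y_i$ with probability $s_i$, and otherwise replace it by an independent copy. The marginals are unchanged, and the covariances become $s_is_jC_{ij}$. With positive probability nothing is replaced. ///

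Proof of Theorem 2.1(i). Let $C$ be a positive definite correlation matrix, and choose $\delta>0$ so that $A=C-2\delta I$ is positive definite. The vectors in (2.3) lie in a grid that contains $0$ and, after padding, has exactly the given shape. Put mass $w_k$ at $d_k$, and add a small mass at each point $xe_i$ with $x\in X_i$. The added masses affect only the diagonal of the second moment matrix. Divide by the total mass and multiply the grid by its square root. We obtain a random vector $U$ whose marginals have full support, with
$$EU_iU_j=C_{ij}\quad(i\ne j),\qquad EU_i^2\le1-\delta .$$
Let $\mu=EU$, and let $U'$ have the same marginals as $U$ but independent coordinates. Define the mixture
$$Y=\begin{cases}U&\text{with probability }\delta-\delta^2,\\ U'&\text{with probability }\delta^2,\\ 0&\text{with probability }1-\delta.\end{cases} \tag{2.4}$$
Its density is strictly positive, and $EY=\delta\mu$. For $i\ne j$,
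$$\operatorname{Cov}(Y_i,Y_j)=(\delta-\delta^2)C_{ij}+\delta^2\mu_i\mu_j-\delta^2\mu_i\mu_j=(\delta-\delta^2)C_{ij},$$
while $0<\operatorname{Var}Y_i\le\delta EU_i^2\le\delta-\delta^2$. Now apply Lemma 2.4 to $Y/\sqrt{\delta-\delta^2}$. ///

We turn to (ii). Counting the entries of $C$ proves nothing, because the density has exponentially many free parameters. We shall instead find, for matrices with widely separated scales, a feature of $C$ that the grid must reproduce *whatever the density is*.

Divide $1,\dots,q$ into $K$ consecutive blocks. Call $L$ *unit triangular* if it is block lower triangular with identity diagonal blocks, and call its entries below those blocks *free*. If $W=LU$, with $L$ unit triangular and $U$ invertible and block upper triangular, then $L$ is unique and we write $L=\ell(W)$. By Cramer's rule each free entry of $\ell(W)$ is, up to sign, a minor of $W$ divided by a nonzero leading principal minor. Let $D_t$ be the diagonal matrix equal to $t^k$ on the $k$th block, and let $|L|_\infty$ denote the largest absolute entry of $L$.

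**Lemma 2.5.** For each $K$ there is a constant $c_K$ with the following property. Let $q\ge2$, $\kappa\ge1$, $0<t\le1$, and let $C=LD_t^2L^T$ with $L$ unit triangular. If $\Gamma$ carries a matrix between $C$ and $\kappa C$, then there is a matrix $W$ whose columns are differences of points of $\Gamma$, such that $\ell(W)$ exists and
$$|\ell(W)-L|_\infty\le t\,|L|_\infty(\kappa q)^{c_K}. \tag{2.5}$$

Proof. We first prove a claim by induction on $K$. If a finitely supported random vector $Z$ of dimension at most $q$ satisfies $I\preceq EZZ^T\preceq\kappa I$, then some square matrix whose columns are values of $Z$ factors as $L_0U_0$, with $|L_0|_\infty$ bounded by a power of $\kappa q$ depending only on $K$. Rescaling columns does not change the lower factor, so multiples of values may be used.

For $K=1$ the claim says that the values of $Z$ span the space, which is clear. For $K>1$ write $Z=(Z_1,Z_2)$, where $Z_1\in R^n$ is the first block. Normalize the nonzero values of $Z$ to unit length, and choose $n$ of them, forming a matrix $\binom PQ$, so as to maximize $|\det P|$. Then $P$ is invertible, and by Cramer's rule every coordinate of $P^{-1}Z_1$ is at most $|Z|$ in absolute value. Hence
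$$\|P^{-1}\|^2\le E|P^{-1}Z_1|^2\le nE|Z|^2\le\kappa q^2,$$
and $H=QP^{-1}$ satisfies $\|H\|^2\le\kappa q^3$. The second moment matrix of $Z_2-HZ_1$ lies between $I$ and $\kappa(1+\kappa q^3)I$. Induction gives a matrix $L'U'$ of its values. If $R$ consists of corresponding values of $Z_1$, then
$$\begin{pmatrix}P&R\\ Q&HR+L'U'\end{pmatrix}=\begin{pmatrix}I&0\\ H&L'\end{pmatrix}\begin{pmatrix}P&R\\ 0&U'\end{pmatrix},$$
which proves the claim.

As in [5], we now pass to the difference of two independent copies $Y,Y'$ of the random vector on $\Gamma$. Applying the claim to $Z=D_t^{-1}L^{-1}(Y-Y')/\sqrt2$ gives a matrix of differences
$$W=L\,(D_tL_0D_t^{-1})\,(\sqrt2D_tU_0).$$
Thus $\ell(W)=LD_tL_0D_t^{-1}$. Conjugation by $D_t$ multiplies each free entry of $L_0$ by a positive power of $t$, and (2.5) follows. ///

Proof of Theorem 2.1(ii). Use blocks of size one. A grid carrying a positive definite matrix has all $g_i\ge2$, so consider a set $S$ of $k\ge2$ axes on which (2.1) fails. Let $W$ be a $k\times k$ matrix of differences of points of the grid on these axes. Then $\ell(W)$ is unchanged if the axes are translated separately or scaled by a common factor. Label the points of each axis. We may take the first point of each axis to be $0$, and the second point of the first axis to be $1$. This leaves
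$$\sum_{i\in S}g_i-k-1<\frac{k(k-1)}2$$
parameters.

Fix the *pattern* of $W$, that is, the two labels used in each entry. The $k(k-1)/2$ free entries of $\ell(W)$ are then rational functions of fewer than $k(k-1)/2$ variables, so they satisfy a nontrivial polynomial relation. There are finitely many patterns and finitely many shapes on $S$ that violate (2.1). Multiplying the relations gives a nonzero polynomial $F_S$ that vanishes at every such $\ell(W)$.

For a $q\times q$ matrix $V$, let $V_S$ be the submatrix with rows in $S$ and columns $1,\dots,|S|$. Choose an invertible $V$ such that $L_S=\ell(V_S)$ exists and $F_S(L_S)\ne0$ whenever $|S|\ge2$. Almost every $V$ will do. Put $C_t=VD_t^2V^T$.

The rows of $V$ in $S$ can be written as $L_S[U\ \ R]$, with $U$ invertible and upper triangular. If $D$ is the leading $k\times k$ part of $D_t$, then
$$D^{-1}[U\ \ R]D_t\to[\operatorname{diag}U\ \ 0]\qquad(t\to0).$$
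So for small $t$ the principal submatrix of $C_t$ on $S$ lies between two fixed positive multiples of $L_SD^2L_S^T$. Suppose that, along a sequence $t\to0$, grids violating (2.1) on $S$ carried matrices between $C_t$ and $\kappa C_t$. After a fixed rescaling, Lemma 2.5 would give zeros of $F_S$ converging to $L_S$, which is impossible. There are finitely many $S$, so $C=C_t$ has the required property for small $t$. ///

**Corollary 2.6.** The least $g$ such that every positive definite $q\times q$ matrix is carried by a grid with $g$ points per axis is $\lceil q/2\rceil+1$. The least $N$ such that every such matrix is carried by a grid with at most $N$ points is $2\cdot q!$.

Proof. For equal axes, (2.1) says $g>(q+1)/2$. For the second assertion, the shape $b=(2,2,3,4,\dots,q)$ has partial sums $k(k+1)/2+1$. Thus it satisfies (2.1), and it has $2\cdot q!$ points. If $g_1\le\dots\le g_q$ also satisfies (2.1), then
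$$\sum_i\log\frac{b_i}{g_i}\le\sum_i\frac{b_i-g_i}{g_i}\le0.$$
The last step is summation by parts: the partial sums of $b_i-g_i$ are nonpositive, and $1/g_i$ is nonincreasing. ///

**3. The Eigenvalue Constrained Problem.** The argument just given does not say how ill conditioned $C_t$ must be. For $q\ge2$ and $0<\epsilon<1$, let $\gamma(q,\epsilon)$ be the least $g$ such that every $q\times q$ correlation matrix $C\succeq\epsilon I$ is carried by a grid with $g$ points per axis.

**Theorem 3.1.** (i) There are absolute constants $c,c'>0$ such that
$$\gamma(q,\epsilon)\le c'(\epsilon^{-1/2}+\log q),$$
and $\gamma(q,\epsilon)\ge c\,\epsilon^{-1/2}$ provided $\epsilon\ge(\log q)^2/q^2$.

(ii) For each $\alpha>2$ there is $a_\alpha>0$ such that $\gamma(q,q^{-\alpha})\ge a_\alpha q$ for all large $q$. One may take $a_\alpha\to1/2$ as $\alpha\to\infty$.

The lower bounds near the exponent $2$ need a finer tool than Lemma 2.5. Among any $2g$ points of a grid with $g$ points per axis, each coordinate repeats itself at least $g$ times. We show that a random matrix of low rank, with a little noise added, does not permit so many repetitions.

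**Lemma 3.2.** Let $\tau_0=(256e^2)^{-2}$. If $g\ge1$ is an integer, $0<\tau\le\tau_0$, and
$$q\log(1/\tau)>80\,g\log(2g/\tau), \tag{3.1}$$
then $\gamma(q,\epsilon)>g$ for all $\epsilon\le\tau^2/(64g)^2$.

Proof. Put $d=4g$. A *configuration* consists of unit vectors $u_1,\dots,u_{2g}\in R^d$ spanning a parallelepiped of volume at least $4^{-g}$, together with numbers $\lambda_{ab}\in[0,1]$ for $b<a$. Write $v_{ab}=u_a-\lambda_{ab}u_b$. Say that $\theta\in R^d$ *fits at level* $s$ if
$$\sum_{(a,b)\in P}|\langle\theta,v_{ab}\rangle|\le s$$
for some set $P$ of $g$ such pairs with distinct first entries.

Replacing $u_a$ by $v_{ab}$ for $(a,b)\in P$ preserves volume, and the remaining vectors have unit length. Hence these $g$ vectors $v_{ab}$ span volume at least $4^{-g}$. For a standard Gaussian $\theta$, the joint density of the $g$ inner products is therefore at most $4^g$. The probability of fitting at level $\tau$ is at most
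$$\binom{4g^2}{g}4^g\frac{(2\tau)^g}{g!}\le(32e^2\tau)^g .$$
Draw $\theta_1,\dots,\theta_q$ independently, each conditioned on $|\theta_i|^2\le2d$. The conditioning at most doubles this probability. So at least $q/2$ of them fit a given configuration at level $\tau$ with probability at most
$$2^q(64e^2\tau)^{gq/2}\le\tau^{gq/4}.$$

A configuration has at most $10g^2$ coordinates, all in $[-1,1]$. Cover this cube by cells of side $\tau/(34g^2)$, and choose one configuration from each cell that contains any. At most $(2g/\tau)^{20g^2}$ are chosen. Within a cell each $v_{ab}$ varies by at most $3\sqrt d$ times the side, so the sum defining the fit varies by at most $\tau/2$. By (3.1) and a union bound, we can fix the $\theta_i$ so that
$$\text{no configuration is fitted at level }\tau/2\text{ by }q/2\text{ or more of the }\theta_i. \tag{3.2}$$

Let $\Theta$ have rows $\theta_i^T$, and put
$$\sigma=\frac{\tau}{32g},\qquad C=\frac1d\Theta\Theta^T+\sigma^2I .$$
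The diagonal of $C$ is at most $3$, so its correlation matrix has least eigenvalue at least $\sigma^2/3\ge\epsilon$. Suppose that a centered $Y$, on a grid with $g$ points per axis, has covariance $C$. Let $\zeta$ be an independent centered Gaussian vector whose covariance is the positive semidefinite matrix $I/d-\Theta^TC^{-1}\Theta/d^2$. Set
$$w=\Theta^TC^{-1}Y/d+\zeta,\qquad z=Y-\Theta w .$$
Then $Eww^T=I/d$ and $Ezz^T=\sigma^2I$. For any orthogonal projection $\Pi$ of rank greater than $d/2$,
$$E\left[4|\Pi w|^2-|w|^2-\frac{|z|^2}{\sigma^2q}\right]>0 .$$
We can thus choose $2g$ outcomes $(y_a,w_a,z_a)$ in succession, so that $w_a$ is farther than $|w_a|/2$ from the span of its predecessors and $|z_a|\le2\sigma\sqrt q\,|w_a|$. Renumber them so that $|w_a|$ is nondecreasing. Then $u_a=w_a/|w_a|$ and $\lambda_{ab}=|w_b|/|w_a|$ form a configuration.

Fix an axis $i$. For at least $g$ indices $a$, the value $y_{a,i}$ has occurred earlier. Pair each such $a$ with the most recent occurrence $b$. The indices $b$ are then distinct too, and
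$$|\langle\theta_i,v_{ab}\rangle|=\frac{|z_{a,i}-z_{b,i}|}{|w_a|}\le\frac{|z_{a,i}|}{|w_a|}+\frac{|z_{b,i}|}{|w_b|}.$$
So $\theta_i$ fits at level $2\sum_a|z_{a,i}|/|w_a|$. By the Cauchy–Schwarz inequality, the average of these levels over $i$ is at most $8g\sigma$. At least half of them are therefore at most $16g\sigma=\tau/2$, contradicting (3.2). ///

Proof of Theorem 3.1(i). For the lower bound apply Lemma 3.2 with $\tau=\tau_0$ and $g=\lfloor c\epsilon^{-1/2}\rfloor\le cq/\log q$, where $c$ is small. If $g=0$ there is nothing to prove.

For the upper bound write $C-\epsilon I=BB^T$, and let $V=B\xi$, where $\xi$ consists of $q$ independent random signs. Then $|V_i|\le\sqrt q$ and $EV_i^4\le3$. Let $N=\lceil2\epsilon^{-1/2}\rceil$. Cut $[0,1]$ into $N$ equal parts, and cut $[2^{k-1},2^k]$ into $\lceil N2^{-k}\rceil$ equal parts for $1\le k\le\lceil\log_2\sqrt q\rceil$. The division points and their negatives number $O(N+\log q)$. A gap containing $x$ has length at most $\max(1,2x^2)/N$.

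Round each $V_i$ independently to one end of its gap, preserving its conditional mean. The covariances between different coordinates are unchanged. Each variance increases from $1-\epsilon$ by at most
$$\frac{E(1+4V_i^4)}{4N^2}\le\epsilon .$$
Lemma 2.4 completes the proof. ///

For the constant $1/2$ we use a theorem of Warren [9]: $m\ge n$ real polynomials of degree at most $d$ in $n$ variables produce at most $(4edm/n)^n$ sign vectors without zero entries. Counting sign vectors to obtain lower bounds is a standard device; see [10].

Proof of Theorem 3.1(ii). For large $q$, Lemma 3.2 applies with $\tau=q^{1-\alpha/2}$ and $g=\lfloor(\alpha-2)q/(81\alpha)\rfloor$. This proves the first assertion.

Now fix $K\ge2$, let $q\ge\max(K,11)$, and use $K$ blocks of size at most $\lceil q/K\rceil$. The number $p$ of free entries satisfies $q^2/2\ge p\ge q^2(1/2-1/K)$. Put $M=q^K$ and $t=q^{-c_K}/(4M)$. Consider the $M^p$ unit triangular matrices $L$ whose free entries lie in $\{1/M,2/M,\dots,1\}$.

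Since $(L-I)^K=0$, we have $\|L^{-1}\|\le q^K$. The diagonal of $LD_t^2L^T$ is at most $q$. Its correlation matrix therefore has least eigenvalue at least $t^{2K}q^{-2K-1}\ge q^{-\alpha}$, for some $\alpha$ depending only on $K$. Let $g=\gamma(q,q^{-\alpha})$, which is at most $q$.

By Lemma 2.5, each $L$ is within $1/(4M)$ of some $\ell(W)$ that comes from a grid with $g$ points per axis. Thus $L$ is determined by comparing the free entries of $\ell(W)$ with the numbers $(j-\frac12)/M$, $1\le j\le M$. For a fixed pattern of $W$, these comparisons are the nonzero signs of $pM$ polynomials of degree at most $2q$ in the $gq$ grid values. There are $g^{2q^2}$ patterns. Warren's theorem gives
$$M^p\le g^{2q^2}(11q^2M)^{gq}\le q^{5q^2}M^{gq}.$$
Hence $g\ge p/q-5q/K\ge(1/2-6/K)q$. Since $K$ is arbitrary and $\gamma(q,q^{-\alpha})$ is nondecreasing in $\alpha$, the result follows. ///

**4. Higher Moments and Prescribed Ranges.** The formulation in [1] allows moments of any order, and its example assigns a range to each parameter. Let $G_r(q)$ be the least $g$ with the following property: for every absolutely continuous distribution on $R^q$ with finite moments, some density on a grid with at most $g$ points per axis has the same moments of order at most $r$. Define $G_2^{\rm box}(q)$ in the same way, with the distribution and the grid confined to $[-1,1]^q$. Corollary 2.6 says that $G_2(q)=\lceil q/2\rceil+1$.

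**Theorem 4.1.** For $q\ge3$ and $m\ge2$,
$$\lceil q/2\rceil+1\le G_3(q)\le\lceil q/2\rceil+3, \tag{4.1}$$
$$\sum_{j\le2m}\binom qj\le G_{2m}(q)\le G_{2m+1}(q)\le\binom{q+2m}{2m}+4m+1, \tag{4.2}$$
$$\binom q2+1\le G_2^{\rm box}(q)\le\binom{q+2}2 . \tag{4.3}$$

For fixed $m\ge2$, both $G_{2m}(q)$ and $G_{2m+1}(q)$ are thus asymptotic to $q^{2m}/(2m)!$. The lower bounds in (4.2) and (4.3) adapt the method by which di Dio and Kummer [11] bound numbers of atoms.

Proof. We start with the upper bounds. For $m\ge1$, let $v(y)$ list the monomials of degree at most $2m$, and let $u(y)$ list those of degree $2m+1$. Let $s$ be the prescribed mean of $v$, and put $\Lambda=\{-m,\dots,m\}^q$. We claim that if $s$ is interior to the cone $\mathcal K$ generated by $v(\Gamma)$, then $2m$ more points per axis suffice to match the mean of $u$ as well. By translation we may assume $0\in\Gamma$.

The vectors $u(y)$, $y\in\Lambda$, span their space. Indeed, let a form $f$ of degree $2m+1$ vanish on $\Lambda$. Let $c_i$ be its coefficient of $y_i^{2m+1}$, and put $P(x)=\prod_{|j|\le m}(x-j)$. Then $f-\sum c_iP(y_i)$ vanishes on $\Lambda$ and has degree at most $2m$ in each variable, so it is zero. Comparing linear terms gives $c_i=0$, and hence $f=0$. Since $u$ is odd, these vectors also generate the whole space as a cone.

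It follows that the full moment vector is interior to the cone generated by the vectors $(v(x),u(x))$, $x\in\Gamma$, and $(0,u(y))$, $y\in\Lambda$. An interior point of a finitely generated cone remains in it when the generators are slightly perturbed, and
$$M^{-2m-1}\big(v(My),u(My)\big)\to(0,u(y))\qquad(M\to\infty).$$
Adjoining $\pm M,\dots,\pm mM$ to each axis, with $M$ large, proves the claim.

For $m=1$, take the grid of Theorem 2.1(i) with $\lceil q/2\rceil+1\ge3$ points per axis. Its density is strictly positive and no nonzero quadratic vanishes on it, so $s$ is interior to $\mathcal K$. Together with $G_3\ge G_2$, this proves (4.1).

For general $m$, the vector $s$ is interior to the cone generated by $v(R^q)$, because a nonzero nonnegative polynomial has positive expectation. For small $\eta>0$, Carathéodory's theorem represents $s-\eta\sum_{y\in\Lambda}v(y)$ with at most $\binom{q+2m}{2m}$ points. These points and $\Lambda$ lie in a grid with at most $\binom{q+2m}{2m}+2m+1$ points per axis. Since $v(\Lambda)$ spans, the claim applies to this grid and gives the upper bound in (4.2). Carathéodory's theorem on the box gives the one in (4.3).

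For the lower bounds, let the domain be $R^q$ or the box. Suppose $f$ is a polynomial of degree at most $r$ that is nonnegative on the domain, has a finite nonempty zero set $Z$ there, and is at least a positive multiple of $|y|^r$ for large $y$ in the domain. Suppose that the last coordinate is one-to-one on $Z$. Let $h$ be the dimension of the space of restrictions to $Z$ of polynomials of degree at most $r$. We show that $h$ points are needed on the last axis.

The moment vectors of measures on $Z$ fill a cone of dimension $h$, which finitely many smaller subspaces cannot cover. So some distribution $\nu$ on $Z$ has moments that cannot be matched with fewer than $h$ points of $Z$. Spread its atoms over shrinking neighborhoods in the domain. Suppose each resulting absolutely continuous distribution were matched by a distribution $\nu_n$ whose last coordinate takes fewer than $h$ values.

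Then $\int f\,d\nu_n\to0$. Hence the integral of $1+|y|^r$ outside any neighborhood of $Z$ tends to zero. A subsequence converges weakly to a distribution on $Z$ with the moments of $\nu$. Its last marginal has fewer than $h$ atoms, so it has fewer than $h$ atoms itself, a contradiction.

For (4.2), define $x=x(y)$ by $y_i=x_i$ for $i<q$ and $y_q=\sum_{i\le q}2^{-i}x_i$, and take
$$f=(1+|x|^2)^{m-2}\sum_i(x_i^2-1)^2 .$$
Then $Z$ is a linear image of $\{\pm1\}^q$, and $h=\sum_{j\le2m}\binom qj$. For (4.3) take
$$f=\sum_{i<q}(1-y_i^2)+\Big(y_q-\sum_{i<q}2^{-i}y_i\Big)^2 .$$
Then $Z$ is a one-to-one linear image of $\{\pm1\}^{q-1}$, and $h=\sum_{j\le2}\binom{q-1}j=\binom q2+1$. ///

**5. Examples.** The construction of Section 2 requires one flow computation and the solution of $q-1$ linear systems. We illustrate it with the shape $(2,2,3)$ and
$$C=\begin{pmatrix}1&0.4&0.2\\0.4&1&0.6\\0.2&0.6&1\end{pmatrix}.$$
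Take $T_0=\{1\}$, $T_1=\{3\}$, $T_2=\{2,3\}$. No padding is needed, so we may factor a multiple of $C-\delta I$ directly, with $\delta=1/5$. Proposition 2.3 gives
$$\tfrac54\big(C-\tfrac15I\big)=\tfrac57d_0d_0^T+\tfrac1{28}d_1d_1^T+\tfrac14d_2d_2^T,$$
where
$$d_0=(1,0,0),\qquad d_1=(1,0,-\tfrac72),\qquad d_2=(1,2,\tfrac32).$$
The weights sum to one and define $U$. The mixture (2.4) has covariances $C_{ij}/5$ and variances $s_i^2/5$, with $s_i^2=4/5,\ 19/20,\ 79/80$. Lemma 2.4 then produces a density with correlation matrix $C$ on
$$\{0,1\}\times\{0,2\}\times\{-\tfrac72,0,\tfrac32\}.$$
It is strictly positive because every $s_i<1$. By Corollary 2.6, some $3\times3$ correlation matrices require all twelve points.

The table compares the sharp worst case sizes with the grids of ten points per axis considered in [1].

| $q$ | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| least points per axis | 3 | 4 | 4 | 5 | 6 |
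| least total points | 48 | 240 | 1,440 | 80,640 | 7,257,600 |
| total points in [1] | $10^4$ | $10^5$ | $10^6$ | $10^8$ | $10^{10}$ |

Table 5.1. Grid sizes for arbitrary positive definite covariance data

Ten freely placed points per axis suffice for all such data exactly when $q\le18$. Within prescribed ranges the situation is quite different. By (4.3), ten points can fail however they are placed already for $q=5$, the number of parameters in the digoxin model of [1].

**6. Concluding Remarks.** Condition (2.1) settles the selection of a sample space for positive definite covariance data when the grid values are unrestricted. Theorem 3.1 shows that nearly $q/2$ points per axis can be required even when the condition number is polynomial in $q$. These are results about feasibility. A minimal grid need not resolve other features of the population model, and its points may fall outside physically meaningful ranges.

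Three questions remain. At $\epsilon=q^{-2}$ our bounds place $\gamma(q,\epsilon)$ only between the orders $q/\log q$ and $q$. The value of $G_3(q)$ is determined only to within two. Finally, our centering step uses positive definiteness, and we have not determined whether (2.1) also suffices for singular covariance matrices.
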